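# A winding barrier for Koopman-based controller design with proportional error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** SafEDMD stabilizes a nonlinear system by robustly stabilizing a lifted bilinear surrogate with a proportional error bound. We show that, for some feedback-linearizable systems, the radius guaranteed in this way stays bounded however the dictionary, the data and the sampling period are chosen. The main example is the two-phase motor $\dot x=u_1\cos x+u_2\sin x$, which is globally stabilizable at every sampling period. We consider convex input sets and continuous static feedback that is differentiable at the origin. A certificate that respects the input constraints on a star-shaped set of lifted states never covers $[0,\pi]$. A certificate with a quadratic Lyapunov function never covers $[0,2\pi]$, and it never covers $[0,3\pi/2]$ if the input set is a centered disc. All three constants are sharp within these classes. Without star-shapedness, every bounded interval can be certified. For scalar single-input plants, we also determine the worst-case critical sampling period for global certificates within a factor of two.

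## 1 Introduction

Extended dynamic mode decomposition (EDMD) represents a nonlinear control system by a linear or bilinear model in a dictionary of observables. The SafEDMD framework of Strässer et al. (2024a) equips a bilinear model with an error bound proportional to the lifted state and the input. It then solves linear matrix inequalities (LMIs) to obtain a controller and a guaranteed region of attraction (RoA). Later work replaced the LMIs by a less conservative sum-of-squares (SOS) program (Strässer et al., 2024b) and derived error bounds for kernel dictionaries (Strässer et al., 2025a). Strässer et al. (2025b) survey the area.

When such a design fails, the usual remedy is a different dictionary or more data. Strässer et al. (2024b) propose this iteration and leave open how feasibility depends on the structure of the plant. Tang (2026) reports an example in which the design fails numerically.

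Existing negative results do not decide whether the iteration can succeed. Liu et al. (2025), Shang et al. (2026), Heeg and Worthmann (2026), and Katayama and Susuki (2026) obstruct *exact* linear or bilinear embeddings, which a robust design does not need. Brunton et al. (2016) observe that a particular lifting can create uncontrollable unstable modes. Closest to our work, Hanna et al. (2026) prove that a homogeneous single-input bilinear model with a global quadratic control Lyapunov function is stabilizable by a constant input. They extend this to several inputs under an exactness assumption on a semidefinite relaxation. Their result concerns one given nominal model, so it leaves room for other dictionaries and for regional certificates.

In this paper, we bound the certified region over *all* dictionaries and *all* surrogates with a valid proportional error bound. The simplest instance is the kinematic two-phase motor

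$$\dot x=u_1\cos x+u_2\sin x,\qquad x\in\mathbb R. \tag{1}$$

Our contributions are the following.

1. We show that proportional error bounds force the surrogate to admit mixtures of any state with the setpoint.
2. We deduce the bounds $\pi$, $3\pi/2$ and $2\pi$ on the angle through which the input direction can turn along certified rest states. The first holds for star-shaped certificates that respect the input constraints, and the other two for quadratic certificates. They apply to two-input plants of any order in normal form whose drift at rest does not point towards the setpoint.
3. We prove that the three constants are sharp for (1), and that certificates on sets that are not star-shaped have unlimited range.
4. For scalar single-input plants, we show that slow sampling is a second obstacle that no dictionary removes.

The winding argument is in the tradition of Brockett (1983) and Coron (1990). Here, however, the plant is stabilizable and only the certificate is obstructed. To our knowledge, no earlier bound on the RoA of these designs holds uniformly over all inexact liftings.

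Section 2 defines surrogates and certificates. Section 3 contains the barrier, and Section 4 examines its sharpness and its assumptions. Section 5 treats two pendulum examples. The appendices contain the complete proofs.

## 2 Bilinear surrogates and their stability certificates

### 2.1 Sampled-data surrogates with proportional error bounds

Consider $\dot x=f(x)+G(x)u$ with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $f(0)=0$, where $f$ and $G$ are $C^1$ and globally Lipschitz. Let $F(x,u)$ be the state reached from $x$ after holding $u$ for one sampling period $\Delta t>0$. Throughout, $\mathbb X\subseteq\mathbb R^n$ is a neighborhood of the origin and $\mathbb U\subseteq\mathbb R^m$ is a convex neighborhood of the origin. A *disc* is a set $\{u\in\mathbb R^2:\|u\|\le\bar u\}$ with $\bar u>0$.

**Definition 2.1.** A *surrogate* consists of a dictionary $\Phi\in C^1(\mathbb R^n,\mathbb R^N)$, a matrix $A$, an affine map $B:\mathbb R^N\to\mathbb R^{N\times m}$, and constants $c_x,c_u\ge0$. We require $\Phi(0)=0$, $\|\Phi(x)\|\ge c_\Phi\|x\|$ on $\mathbb X$ for some $c_\Phi>0$, and

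$$\Phi(F(x,u))\in\mathcal F(\Phi(x),u)\qquad\text{for all }(x,u)\in\mathbb X\times\mathbb U, \tag{2}$$

where

$$\mathcal F(z,u)=\{Az+B(z)u+r:\ \|r\|\le c_x\|z\|+c_u\|u\|\}.$$

We write $B_0=B(0)$. With $B(z)u=B_0u+\tilde B(u\otimes z)$, condition (2) is the error bound of Strässer et al. (2024a, Cor. 3.2) with the constant observable removed. The definition does not prescribe how the matrices are obtained. It therefore covers every data set and every regression method for which the error bound is true.

### 2.2 Certificates in the lifted space

**Definition 2.2.** A *certificate* for a surrogate consists of a neighborhood $\mathcal Z$ of $0\in\mathbb R^N$ and a continuous feedback $\kappa:\mathcal Z\to\mathbb R^m$ that is differentiable at $0$, with $\kappa(0)=0$. There must be $C\ge1$ and $\rho\in(0,1)$ such that every solution of

$$z_{k+1}\in\mathcal F(z_k,\kappa(z_k)),\qquad z_0\in\mathcal Z, \tag{3}$$

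stays in $\mathcal Z$ and satisfies $\|z_k\|\le C\rho^k\|z_0\|$. The certificate is

- *star-shaped* if $t\mathcal Z\subseteq\mathcal Z$ for all $t\in[0,1]$;
- *input-admissible* if $\kappa(\mathcal Z)\subseteq\mathbb U$;
- *quadratic* if it is star-shaped and, for some $Q\succ0$, all solutions satisfy $\|z_{k+1}\|_Q\le\rho\|z_k\|_Q$, where $\|z\|_Q^2=z^\top Qz$.

Ellipsoids, polytopes and all other convex sets containing the origin are star-shaped.

The plant is controlled by $\mu=\kappa\circ\Phi$. The error bound and the certificate both apply on the *covered set*

$$\mathcal D=\{x\in\mathbb X:\ \Phi(x)\in\mathcal Z,\ \mu(x)\in\mathbb U\}.$$

A *guaranteed RoA* is a subset of $\mathcal D$ that is invariant under $x\mapsto F(x,\mu(x))$. Trajectories starting in it converge exponentially. Our upper bounds concern all of $\mathcal D$.

The LMI design of Strässer et al. (2024a, Thm. 4.1) produces a quadratic certificate on $\mathcal Z=\{z:z^\top P^{-1}z\le1\}$ with rational $\kappa$. Indeed, the matrix inequalities derived in its proof make $z^\top P^{-1}z$ contract at every $z\in\mathcal Z$, lifted state or not. They do so for all residuals with $\|r\|^2\le2c_x^2\|z\|^2+2c_u^2\|u\|^2$, which include those in $\mathcal F$. The SOS design of Strässer et al. (2024b, Thm. 2 and Cor. 4) gives the same contraction on $\mathcal Z=\mathbb R^N$.

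## 3 A bound on the certified region for every dictionary

The barrier comes from the following property of proportional error bounds.

**Lemma 3.1.** For every surrogate, every $(x,u)\in\mathbb X\times\mathbb U$ and every $t\in[0,1]$,

$$t\,\Phi(F(x,u))+(1-t)\,\Phi(F(0,u))\in\mathcal F(t\Phi(x),u).$$

**PROOF.** Let $z=\Phi(x)$, and let $r_x$ and $r_0$ be the residuals in (2) at $(x,u)$ and $(0,u)$. Since $B(tz)=tB(z)+(1-t)B_0$, the left-hand side equals $A(tz)+B(tz)u+tr_x+(1-t)r_0$. Moreover, $\|tr_x+(1-t)r_0\|\le c_x\|tz\|+c_u\|u\|$. ∎

Thus $t\Phi(x)$ can behave like the average of two copies of the plant, one at $x$ and one at the setpoint. A star-shaped certificate must control this average with one common input.

We apply this to plants of the form

$$y^{(n)}=a(x)+\gamma(y)^\top u,\qquad x=(y,\dot y,\dots,y^{(n-1)}), \tag{4}$$

where $a(0)=0$ and $\gamma:\mathbb R\to\mathbb R^m$ vanishes nowhere. These plants are globally feedback linearizable. Their rest states are $\bar x(y)=(y,0,\dots,0)$. For $m=2$, let $\varphi(y)$ be the angle from $\gamma(0)$ to $\gamma(y)$, chosen continuously with $\varphi(0)=0$.

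**Theorem 3.2.** Consider (4) with any $\Delta t>0$, any surrogate and any certificate. Let $R>0$, and suppose that $\bar x(y)\in\mathcal D$ and $a(\bar x(y))\ge0$ for all $y\in[0,R]$.

- (a) If the certificate is star-shaped and input-admissible, then $\gamma(R)$ is not a negative multiple of $\gamma(0)$. For $m=2$, moreover, $|\varphi(R)|<\pi$.
- (b) If $m=2$ and the certificate is quadratic, then $|\varphi(R)|<2\pi$.
- (c) If, in (b), $\mathbb U$ is a disc, then $|\varphi(R)|<3\pi/2$.

**PROOF** (Sketch). If $\gamma$ reverses, a winding argument finds a point $t\Phi(\bar x(y))$ at which the feedback moves neither copy of the plant. This is a nonzero equilibrium of (3), or of its linearization in the limit $t\to0$.

For (b) and (c), we follow the vector through which the input affects the Lyapunov function. It is affine along rays and cannot vanish, so it turns by less than $\pi$. Its angle to $\gamma$ stays below $\pi$, and below $\pi/2$ for a disc. Appendix A gives the complete proof. ∎

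The bounds do not involve $N$, $\Delta t$, $c_x$, $c_u$, or the size of $\mathbb U$. Part (a) allows any number of inputs and assumes no particular Lyapunov function.

**Corollary 3.3.** For the motor (1), no RoA guaranteed by the LMI or SOS design from a valid error bound contains $[0,2\pi]$. It does not contain $[0,3\pi/2]$ if $\mathbb U$ is a disc. It does not contain $[0,\pi]$ if the input constraints hold on the whole Lyapunov ellipsoid that defines it.

**PROOF.** Both designs give quadratic certificates. Apply Theorem 3.2 with $n=1$, $a=0$ and $\varphi(y)=y$. ∎

The motor itself has no such limitation. Take $\mu(x)=-\varepsilon\tanh(x)(\cos x,\sin x)^\top$ with $0<\varepsilon\Delta t\le1$. Each sampling step moves the state towards zero by between $\cos(1)\,\varepsilon\Delta t|\tanh x|$ and $\varepsilon\Delta t|\tanh x|$. Hence (1) is globally stabilizable at every sampling period with arbitrarily small inputs.

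Even the constant input $u=(0,-1)^\top$ attracts all of $(-\pi,\pi)$. No star-shaped, input-admissible certificate guarantees a larger radius than this holding current.

## 4 Sharpness of the barrier and the role of its assumptions

**Theorem 4.1.** Consider (1). In each of the following cases and for all sufficiently small $\Delta t$, there are a surrogate with $N\le3$ and a quadratic certificate with rational feedback that guarantee an RoA containing $[0,R]$.

- (a) $R<\pi$ and $\mathbb U$ is a suitable rectangle. Here the certificate is also input-admissible.
- (b) $R<2\pi$ and $\mathbb U$ is a suitable ellipse.
- (c) $R<3\pi/2$ and $\mathbb U$ is the unit disc.

With one more observable, the dictionary can be chosen to contain the state.

**PROOF** (Sketch). Part (a) uses the observable $2\tan(x/2)$. For (b) and (c), the input vector of the surrogate moves along a line that narrowly misses the origin. See Appendix B. ∎

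These surrogates are built from the model rather than by least squares. They show that Theorem 3.2 is sharp for its classes of certificates. We do not claim that the LMI design itself attains the constants.

The next result shows that star-shapedness cannot be dropped from Theorem 3.2(a).

**Theorem 4.2.** Consider (1), any $R\ge1$ and any disc $\mathbb U$. For all sufficiently small $\Delta t$, there are a surrogate whose dictionary contains the state and an input-admissible certificate that guarantee the RoA $[-R,R]$.

**PROOF** (Sketch). We use weakly damped Fourier observables and let $\mathcal Z$ be a thin tube around the curve $\Phi([-R,R])$. See Appendix C. ∎

Bilinear surrogates with proportional error bounds thus carry enough information to control the motor on any bounded interval. The loss occurs when the certified set includes the segments from the lifted states to the origin.

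Theorem 3.2 says nothing about single-input plants. For these, the sampling period can be an obstacle.

**Theorem 4.3.** Consider the scalar plant $\dot x=a(x)+u$ with $a(0)=0$ and $|a'|\le L$, where $L>0$.

- (a) If $L\Delta t<\ln(1+\sqrt2)$, there are a surrogate with $N=1$ on $\mathbb X=\mathbb U=\mathbb R$ and a quadratic certificate that guarantee the RoA $\mathbb R$.
- (b) Suppose that $a(x^*)=0$ and $x^*=F(0,u^*)$ for some $x^*\in\mathbb X\setminus\{0\}$ and $u^*\in\mathbb U$. If $a'(0)\Delta t\ge\ln5$, then no surrogate on $\mathbb X\times\mathbb U$ has a certificate, however small $\mathcal Z$ is.

**PROOF** (Sketch). In (a), the observable is the inverse of $u\mapsto F(0,u)$. In (b), the two equilibria require feedback gains that differ by more than the input uncertainty permits. See Appendix D. ∎

For $\mathbb X=\mathbb U=\mathbb R$, part (b) applies to $a(x)=L\sin x$. The worst-case critical value of $L\Delta t$ for global certificates therefore lies between $0.88$ and $1.61$.

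Xue and Guo (2002) found thresholds in $L\Delta t$ for sampled-data control of plants with an unknown nonlinearity. Theorem 4.3(b) persists when $a$ is known exactly. In that case a deadbeat controller exists for every $\Delta t$, because $F(x,\cdot)$ is a bijection.

## 5 Examples

### 5.1 Inverted pendulum driven by a stepper motor

Let the pendulum benchmark of Strässer et al. (2024a) be driven by a current-fed two-phase motor with $p\ge2$ rotor teeth (cf. Bodson et al., 1993):

$$\ddot\theta=g\sin\theta-b\dot\theta+u_1\cos(p\theta)+u_2\sin(p\theta),\qquad g,b\ge0.$$

The drift at rest is nonnegative on $[0,2\pi/p]$, and $\varphi(\theta)=p\theta$. Take the common value $p=50$. By Theorem 3.2, no quadratic certificate covers all rest positions within $7.2^\circ$ of upright. The limit is $5.4^\circ$ if the currents are confined to a disc, and $3.6^\circ$ for star-shaped, input-admissible certificates. A stronger motor does not change these numbers.

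### 5.2 Overdamped pendulum with slow sampling

For $\dot x=\sin x+u$ and $\Delta t<0.88$, Theorem 4.3(a) gives a global certificate. For $\Delta t\ge2$, no certificate covers $[-\pi,\pi]$, whichever $\mathbb U$ is chosen.

Suppose one did. Lemma A.2 gives $\mu(\pi/2)<-1$, so $[-1,0]\subseteq\mathbb U$. The input $-1$ steers $0$ to $-\pi$ in time $\int_0^\pi(1+\sin s)^{-1}\,ds=2$. Hence $F(0,u^*)=-\pi$ for some $u^*\in[-1,0)$. Since $2>\ln5$, this contradicts Theorem 4.3(b).

## 6 Conclusion and outlook

For two-input plants with a rotating input direction and no helpful drift at rest, better learning cannot extend the guarantees of SafEDMD or its SOS refinement to one full turn of that direction. Going further requires a different kind of certificate, or an input transformation that removes the rotation.

Theorem 4.2 gives one such certificate, with a dictionary of size exponential in $R$. Methods that re-lift the state after each prediction step (van Goor et al., 2023; Bold et al., 2025; Higuchi and Sato, 2026) fall outside Definition 2.2 and are not subject to our bounds. The exact threshold in Theorem 4.3 remains open.

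## A Proof of Theorem 3.2

### A.1 Consequences of exponential stability

Let $K=D\kappa(0)$ and

$$\mathcal F_0(z)=\{(A+B_0K)z+r:\ \|r\|\le c_x\|z\|+c_u\|Kz\|\}.$$

**Lemma A.1.** Every solution of $z_{k+1}\in\mathcal F_0(z_k)$ satisfies $\|z_k\|\le C\rho^k\|z_0\|$. Moreover, $G(0)w=0$ implies $\|B_0w\|\le c_u\|w\|$.

**PROOF.** Write the residuals as $(c_x\|z_k\|+c_u\|Kz_k\|)d_k$ with $\|d_k\|\le1$. For small $t>0$, let $z_k^t$ solve (3) from $tz_0$ with residuals $(c_x\|z_k^t\|+c_u\|\kappa(z_k^t)\|)d_k$. By induction, $z_k^t/t\to z_k$ as $t\to0$. This gives the first claim.

If $G(0)w=0$, then $F(0,tw)=0$, and $tw\in\mathbb U$ for small $t$. The second claim is (2) at $(0,tw)$. ∎

From now on, the assumptions of Theorem 3.2 hold. We write $z(y)=\Phi(\bar x(y))$ and abbreviate $a(y)=a(\bar x(y))$ and $\mu(y)=\mu(\bar x(y))$. Note that $z(y)\ne0$ on $(0,R]$, and that

$$a(y)+\gamma(y)^\top u=0\quad\Longrightarrow\quad F(\bar x(y),u)=\bar x(y). \tag{5}$$

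**Lemma A.2.** The function $\tau(y)=a(y)+\gamma(y)^\top\mu(y)$ is negative on $(0,R]$, and $\gamma(0)^\top Kz'(0)<0$.

**PROOF.** Put $J=Df(0)$, $J_\mu=J+G(0)KD\Phi(0)$ and $S=\int_0^{\Delta t}e^{Js}\,ds$. The sampled closed loop has the Jacobian $I+SJ_\mu$ at the origin.

For fixed $k$ and $x_0$ near zero, the first $k$ iterates lie in $\mathcal D$. Hence $c_\Phi\|x_k\|\le C\rho^k\|\Phi(x_0)\|$. Letting $x_0\to0$ shows that $I+SJ_\mu$ is Schur stable, and therefore $\det(-SJ_\mu)>0$.

The eigenvalues of $S$ are $\int_0^{\Delta t}e^{\lambda s}\,ds$, where $\lambda$ runs through the eigenvalues of $J$. They are positive for real $\lambda$ and occur in conjugate pairs otherwise. Thus $\det S\ge0$, and so $\det(-J_\mu)>0$.

Now $J_\mu$ is a companion matrix with lower left entry $\tau'(0)$, which gives $\det(-J_\mu)=-\tau'(0)$. Hence $\tau'(0)<0$. Since $a'(0)\ge0$, also $\gamma(0)^\top Kz'(0)<0$.

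If $\tau(y)=0$ for some $y\in(0,R]$, then (5) and (2) make $z(y)$ a nonzero constant solution of (3). This is impossible, so $\tau<0$ on $(0,R]$ by continuity. ∎

### A.2 Star-shaped, input-admissible certificates

**PROOF** (Theorem 3.2(a)). Suppose $\gamma(R)=-\lambda\gamma(0)$ with $\lambda>0$. On $[0,R]\times[0,1]$, define $u(y,t)=\kappa(tz(y))\in\mathbb U$ and

$$\alpha(y,t)=\frac{\gamma(0)^\top u(y,t)}{t},\qquad \beta(y,t)=a(y)+\gamma(y)^\top u(y,t),$$

where $\alpha(y,0)=\gamma(0)^\top Kz(y)$. Both functions are continuous because $\kappa$ is continuous and differentiable at zero.

We claim that $H=\alpha+i\beta$ has no zero with $y>0$.

- At a zero with $t>0$, (5) shows that $u(y,t)$ fixes both $0$ and $\bar x(y)$. By Lemma 3.1, $tz(y)$ is then a nonzero constant solution of (3).
- At a zero with $t=0$, we have $a(y)=0$, so (2) and (5) give $\|z(y)-Az(y)\|\le c_x\|z(y)\|$. We also have $G(0)Kz(y)=0$, so $\|B_0Kz(y)\|\le c_u\|Kz(y)\|$. Thus $z(y)\in\mathcal F_0(z(y))$, contrary to Lemma A.1.

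Uniformly in $t$, we have $\alpha(y,t)=y\,\gamma(0)^\top Kz'(0)+o(y)$. By Lemma A.2, we can fix $y_0\in(0,R)$ with $\alpha(y_0,\cdot)<0$. On the edges of the rectangle $[y_0,R]\times[0,1]$, the following holds.

- For $y=y_0$, we have $\alpha<0$.
- For $t=0$, we have $\beta=a(y)\ge0$.
- For $y=R$, we have $\beta=a(R)-\lambda t\alpha$, so $\beta<0$ implies $\alpha>0$.
- For $t=1$, we have $\beta=\tau(y)<0$.

As $H$ does not vanish on the rectangle, it has a continuous argument $\vartheta$ there. Normalize it by $\vartheta(y_0,1)\in(\pi,3\pi/2)$. Following the edge $t=1$ gives $\vartheta(R,1)\in(3\pi/2,2\pi)$. Along the other three edges, $H$ avoids the negative imaginary axis, which gives $\vartheta(R,1)<3\pi/2$. This is a contradiction.

For $m=2$, apply the result with each $y\in(0,R]$ in place of $R$. Then $\varphi$ never takes the values $\pm\pi$. ∎

### A.3 Quadratic certificates

**PROOF** (Theorem 3.2(b), (c)). Rotate the input coordinates so that $\gamma(0)$ is a positive multiple of $e_1=(1,0)^\top$. For $y\in(0,R]$, put $z=z(y)$, $\ell=Qz$, $c=c_u\|\ell\|$, and

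$$\sigma=\ell^\top(A-I)z+c_x\|\ell\|\|z\|,\qquad \nu_t=B(tz)^\top\ell=(1-t)\nu_0+t\nu_1.$$

Then

$$\max_{z^+\in\mathcal F(tz,u)}\ell^\top(z^+-tz)=t\sigma+\nu_t^\top u+c\|u\|. \tag{6}$$

For $u=\kappa(tz)$, the Cauchy–Schwarz inequality bounds (6) by $-(1-\rho)t\|z\|_Q^2$. Set $w_t=\kappa(tz)/t$ and $w_0=Kz$. Dividing by $t$ and including the limit $t\to0$, we obtain

$$\sigma+\nu_t^\top w_t+c\|w_t\|<0\qquad\text{for all }t\in[0,1]. \tag{7}$$

*Part I: $\sigma\ge0$.* The set

$$\mathcal N=\{u\in\mathbb U:\ \sigma+\nu_1^\top u+c\|u\|<0\}$$

is convex and contains $w_1=\mu(y)$. It contains no $u$ with $a(y)+\gamma(y)^\top u=0$. Indeed, for such a $u\in\mathbb U$ we have $z\in\mathcal F(z,u)$, so (6) is nonnegative at $t=1$. Since $\tau(y)<0$, convexity gives

$$\gamma(y)^\top u<-a(y)\le0\qquad\text{for all }u\in\mathcal N. \tag{8}$$

In particular $0\notin\mathcal N$, that is, $\sigma\ge0$. Now (7) yields

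$$\nu_t^\top w_t+c\|w_t\|<0\quad\text{and hence}\quad\|\nu_t\|>c\qquad\text{for all }t\in[0,1]. \tag{9}$$

*Part II: $\nu_1\notin(-\infty,0]\,e_1$.* Since $G(0)e_2=0$, Lemma A.1 gives $|e_2^\top\nu_0|\le c$. Then (9) implies $(e_1^\top\nu_0)(e_1^\top w_0)<0$ for all $y\in(0,R]$. For small $y$, Lemma A.2 gives $e_1^\top w_0<0$. By continuity, $e_1^\top\nu_0>0$ on all of $(0,R]$.

If $\nu_1\in(-\infty,0]\,e_1$, then $e_1^\top\nu_t=0$ for some $t\in(0,1]$. At this $t$, we get $\|\nu_t\|=(1-t)|e_2^\top\nu_0|\le c$, contrary to (9).

*Part III: Comparison of angles.* By (8) and (9), the vector $-\mu(y)$ makes an acute angle with both $\gamma(y)$ and $\nu_1$. Let $\psi(y)$ be the argument of $-\mu(y)$ with $|\psi-\varphi|<\pi/2$. Let $\vartheta(y)$ be the argument of $\nu_1$ with $|\vartheta-\psi|<\pi/2$. Both are continuous on $(0,R]$.

As $y\to0$, the vector $-\mu(y)/y$ tends to $-Kz'(0)$, whose first component is positive. So $\psi$ has a limit in $(-\pi/2,\pi/2)$, and $|\vartheta|<\pi$ for small $y$. By Part II, $|\vartheta|<\pi$ on all of $(0,R]$. Together with $|\varphi-\vartheta|<\pi$, this proves (b).

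Finally, let $\mathbb U$ be the disc of radius $\bar u$. Since $\|\nu_1\|>c$, the function defining $\mathcal N$ attains its minimum over $\mathbb U$ at $-\bar u\nu_1/\|\nu_1\|$. This point therefore lies in $\mathcal N$, and (8) gives $\gamma(y)^\top\nu_1>0$. Thus $|\varphi-\vartheta|<\pi/2$, which proves (c). ∎

## B Proof of Theorem 4.1

We use two facts about a scalar plant $\dot x=\gamma(x)^\top u$ with smooth bounded $\gamma$ and compact $\mathbb X\times\mathbb U$. First, for smooth $\Phi$, Taylor's theorem gives

$$\Phi(F(x,u))=\Phi(x)+\Delta t\,\Phi'(x)\gamma(x)^\top u+O(\Delta t^2\|u\|). \tag{10}$$

Second, suppose that $\|\mu(x)\|=O(|x|)$ and $x\gamma(x)^\top\mu(x)<0$ for $x\ne0$. Scalar autonomous solutions are monotone in time, so $F(x,\mu(x))$ lies between $0$ and $x$ for small $\Delta t$. An interval $\mathbb X$ is then invariant.

### B.1 Half a turn

Let $\mathbb X=[-R,R]$, and let $\Phi$ be smooth and equal to $2\tan(x/2)$ near $\mathbb X$. For $z=\Phi(x)$,

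$$\dot z=u_1+zu_2-z^2u_1/4.$$

Choose $\varepsilon\in(0,1]$ with $\varepsilon\Phi(R)\le1$, and let $\mathbb U=[-\varepsilon,\varepsilon]\times[-1,1]$. By (10), condition (2) holds with

$$A=1,\qquad B(z)=\Delta t\,(1,\ z),\qquad c_x=\Delta t/4,\qquad c_u=O(\Delta t^2).$$

On $\mathcal Z=\mathbb R$, define

$$\kappa(z)=-\frac{z}{\varepsilon^2+z^2}\,(\varepsilon^2,\ z)^\top.$$

Then $\kappa(z)\in\mathbb U$, $\|\kappa(z)\|\le|z|/\varepsilon$ and $B(z)\kappa(z)=-\Delta t\,z$. Every successor therefore satisfies

$$|z^+|\le\bigl(1-\tfrac34\Delta t+O(\Delta t^2)\bigr)|z|.$$

The second fact shows that $\mathcal D=\mathbb X$ is invariant. This proves (a).

### B.2 Three quarters of a turn and a full turn

We may assume $R>\pi$. Substitute $u=(v_1,\ kv_1+v_2)^\top$ with $\|v\|\le1$. Then $\dot x=\gamma(x)^\top v$ with

$$\gamma(x)=(\cos x+k\sin x,\ \sin x)^\top.$$

Choose $k\ge0$ so that the first component is negative on $[\pi,R]$. For $R<3\pi/2$ we take $k=0$, and for $R<2\pi$ any sufficiently large $k$ works. We work with $v$, since returning to $u$ changes $c_u$ only by a constant factor.

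*Part I: The observables.* Choose $\Lambda$ with $\|\gamma(x)-e_1\|\le\Lambda|x|/2$ for all $x$. Choose $x_0\in(0,1)$ with $2\Lambda x_0<1$, and let $\mathbb X=[-x_0,R]$. Take $d=(-1,\varepsilon)^\top$ with $\varepsilon>0$ so small that $d^\top\gamma>0$ on $[\pi,R]$.

At each $x\in\mathbb X$, the inequality $(e_1+\xi d)^\top\gamma(x)>0$ has a solution $\xi$. We can take $\xi=0$ if $|x|\le2x_0$, $\xi=1$ if $x\in(0,\pi)$, and $\xi$ large if $x\in[\pi,R]$. The condition is open and convex in $\xi$. A partition of unity therefore gives a smooth function $\xi$ that vanishes for $|x|\le2x_0$, such that $\beta=e_1+\xi d$ satisfies $\beta^\top\gamma>0$ on $\mathbb X$.

For $x\in(0,R]$, consider the condition

$$\|\beta(x)-\theta\gamma(x)\|<s<\|\beta(x)\| \tag{11}$$

on $(\theta,s)$. It is open and convex, it can be met with small $\theta>0$, and it forces $\theta>0$. On $(0,2x_0]$, it holds for $(\theta,s)=(1,\Lambda x)$. A second partition of unity gives smooth functions $\theta,s$ that satisfy (11) on $(0,R]$ and equal $(1,\Lambda x)$ on $[-x_0,x_0]$.

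Put $h(x)=\int_0^x\theta$. On $\mathbb X$, both $h$ and $s$ have the sign of $x$. For some $c>0$, they satisfy

$$|h|\ge c|x|,\qquad |s|-\|\beta-\theta\gamma\|\ge c|x|.$$

For $\delta>0$, define $\Phi=(h,\ \delta(s-\Lambda h),\ \delta\xi)^\top$ and extend it smoothly to $\mathbb R$. Its last two components vanish on $[-x_0,x_0]$.

*Part II: The surrogate.* Let $\hat s(z)=\Lambda z_1+z_2/\delta$ and $\hat\beta(z)=e_1+z_3d/\delta$, so that $\hat s\circ\Phi=s$ and $\hat\beta\circ\Phi=\beta$. With $\mathbf e=(1,0,0)^\top$, set

$$Az+B(z)v=\Delta t\,\bigl(\hat s(z)+\hat\beta(z)^\top v\bigr)\,\mathbf e.$$

By (10), the residual is $\Phi+\Delta t\,q+O(\Delta t^2\|v\|)$, where

$$q(x,v)=\Phi'(x)\gamma(x)^\top v-\bigl(s(x)+\beta(x)^\top v\bigr)\mathbf e.$$

Since $q(0,v)=0$, we have $\|q\|=O(|x|)=O(\|\Phi\|)$. Moreover,

$$\Phi^\top q=h\bigl((\theta\gamma-\beta)^\top v-s\bigr)+O(\delta^2x^2)\le-c^2x^2+O(\delta^2x^2).$$

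Fix $\delta$ small. Then $\Phi^\top q\le-2\eta\|\Phi\|^2$ for some $\eta>0$. For small $\Delta t$, it follows that $\|\Phi+\Delta t\,q\|\le(1-\eta\Delta t)\|\Phi\|$. Hence (2) holds with $c_x=1-\eta\Delta t$ and $c_u=O(\Delta t^2)$.

*Part III: The certificate.* The values of $\hat\beta$ lie on a line that misses the origin. So $\kappa=-\hat s\hat\beta/\|\hat\beta\|^2$ is defined on $\mathcal Z=\mathbb R^3$ and satisfies $\|\kappa(z)\|=O(\|z\|)$ there. It makes the nominal successor zero, and hence

$$\|z^+\|\le\bigl(1-\eta\Delta t+O(\Delta t^2)\bigr)\|z\|.$$

On $\mathbb X$, we have $\|\mu\|=|s|/\|\beta\|<1$ and $x\gamma^\top\mu<0$ for $x\ne0$. Thus $\mathcal D=\mathbb X$, and this interval is invariant. This proves (b) and (c).

### B.3 Including the state

In both constructions, $|F(x,u)|=O(\|\Phi(x)\|+\|u\|)$. Fix $\Delta t$, append the observable $\delta'x$, and predict it by zero. This raises $c_x$ and $c_u$ by $O(\delta')$, so the contraction persists for small $\delta'$. Dividing the lifted state by $\delta'$ makes $x$ itself an observable. ∎

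## C Proof of Theorem 4.2

Since $F$ depends on $\Delta t$ and $u$ only through $\Delta t\,u$, we may assume that $\mathbb U$ has radius $R$. Let $\mathbb X=[-R,R]$. Identify $u$ with $u_1+iu_2$, so that $\dot x=\operatorname{Re}(u^*e^{ix})$, where $u^*$ denotes the complex conjugate. Fix an integer $M\ge480Re^{12R}$ and put $\eta=1/M$. The constants in $O(\cdot)$ may depend on $M$ and $R$.

*Part I: The surrogate.* Let $\Phi(x)=(x,\omega(x))\in\mathbb R\times\mathbb C^M$, where

$$\omega_k(x)=\frac{e^{ikx}-1}{8k^2},\qquad k=1,\dots,M.$$

Then $\|\omega'\|\le\pi/(8\sqrt6)<1/6$. For $w\in\mathbb C^M$, put $w_0=w_{M+1}=0$ and

$$\mathcal B_k(w,u)=\frac{i}{16k}\Bigl[u^*\bigl(1+8(k+1)^2w_{k+1}\bigr)+u\bigl(1+8(k-1)^2w_{k-1}\bigr)\Bigr].$$

The vectors $\mathcal B(\omega(x),u)$ and $\omega'(x)\operatorname{Re}(u^*e^{ix})$ differ only in the last entry, and by at most $\eta|u|/8$. For $z=(p,w)$, take the model

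$$p^+=p+\Delta t\operatorname{Re}\bigl(u^*(1+8w_1)\bigr)+r_p,\qquad w^+=(1-\eta\Delta t)w+\Delta t\,\mathcal B(w,u)+r_w.$$

By (10), it satisfies (2) for small $\Delta t$, with $c_x=\eta\Delta t/6$ and $c_u=\eta\Delta t$.

Let $T(u)$ be the linear part of $\mathcal B(\cdot,u)$. Its Hermitian part is tridiagonal with zero diagonal. The off-diagonal entries have modulus

$$\frac{|u|}{4}\Bigl(\frac{(k+1)^2}{k}-\frac{k^2}{k+1}\Bigr)\le\frac78|u|.$$

Hence $\operatorname{Re}\langle d,T(u)d\rangle\le2|u|\|d\|^2$ for all $d\in\mathbb C^M$, independently of $M$.

*Part II: The certificate.* Put $d=w-\omega(p)$ and define

$$\kappa(z)=-pe^{ip},\qquad V(z)=e^{12|p|}\|d\|+\frac{|p|}{16R},\qquad \mathcal Z=\{z:V(z)\le1/16\}.$$

On $\mathcal Z$, we have $|p|\le R$ and $\|d\|\le1/16$, and $V$ lies between two positive multiples of $\|z\|$. Also $\kappa(\mathcal Z)\subseteq\mathbb U$, and $\Phi(x)\in\mathcal Z$ exactly when $|x|\le R$.

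For $u=\kappa(z)$, every admissible residual satisfies $\|r\|\le\eta\Delta t(2|p|+\|d\|/6)$. The closed loop reads

$$p^+=p-\Delta t\,p\bigl(1+8\operatorname{Re}(e^{-ip}d_1)\bigr)+r_p,$$

$$d^+=d+\Delta t\bigl[(T(u)-\eta I)d-8\omega'(p)\operatorname{Re}(u^*d_1)-\eta\omega(p)+\zeta\bigr]+r_w-\omega'(p)r_p+O(\Delta t^2V).$$

Here $\zeta$ is the truncation error from Part I, so $\|\zeta\|\le\eta|p|/8$. For small $\Delta t$, we obtain

$$|p^+|\le|p|+\Delta t\bigl(-\tfrac13|p|+\tfrac{\eta}{6}\|d\|\bigr),$$

$$\|d^+\|\le\|d\|+\Delta t\bigl(4|p|\|d\|-\tfrac{\eta}{2}\|d\|+5\eta|p|\bigr).$$

The function $V$ is increasing in $|p|$ and $\|d\|$. When we insert these bounds and expand, the terms in $|p|\|d\|$ cancel. This leaves

$$\frac{V(z^+)-V(z)}{\Delta t}\le\eta e^{12|p|}\|d\|\Bigl(2\|d\|-\frac12+\frac1{96R}\Bigr)+|p|\Bigl(5\eta e^{12R}-\frac1{48R}\Bigr)+O(\Delta t\,V).$$

The first bracket is at most $-1/3$. By the choice of $M$, the second is at most $-1/(96R)$. Thus $V(z^+)\le(1-\eta\Delta t/4)V(z)$ for small $\Delta t$. So $(\mathcal Z,\kappa)$ is an input-admissible certificate, and $\mathcal D=[-R,R]$ is invariant. ∎

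## D Proof of Theorem 4.3

*Part (a).* Let $\chi=L\Delta t$ and

$$I=\bigl[(1-e^{-\chi})/L,\ (e^\chi-1)/L\bigr].$$

The endpoints of $I$ have the ratio $e^\chi$. By the variational equation, $\partial_uF$ takes values in $I$. So $F(0,\cdot)$ is a diffeomorphism of $\mathbb R$, and its inverse $\Phi$ is a valid dictionary. Moreover, $x/\Phi(x)\in I$ for $x\ne0$.

Let $z=\Phi(x)$ and $z^+=\Phi(F(x,u))$. The solution from $x$ with input $u$ meets the solution from $0$ with input $z^+$ at time $\Delta t$. Their difference satisfies

$$\dot\xi=\alpha(t)\xi+u-z^+,\qquad \xi(0)=x,\qquad \xi(\Delta t)=0,$$

with $|\alpha|\le L$. Therefore

$$x=(z^+-u)\int_0^{\Delta t}e^{-\int_0^t\alpha}\,dt.$$

The integral lies in $I$, so $z^+-u$ lies between $e^{-\chi}z$ and $e^{\chi}z$. Hence (2) holds with $A=\cosh\chi$, $B\equiv1$, $c_x=\sinh\chi$ and $c_u=0$.

The feedback $\kappa(z)=-Az$ gives $|z^+|\le\sinh(\chi)|z|$. This is a contraction for $\chi<\ln(1+\sqrt2)$.

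*Part (b).* Suppose that a certificate exists. Put

$$v_0=\Phi'(0)\,\partial_uF(0,0),\quad \lambda_0=e^{a'(0)\Delta t},\qquad v_1=\Phi(x^*)/u^*,\quad \lambda_1=1.$$

Both vectors are nonzero. Apply (2) at $(0,u^*)$ and $(x^*,0)$. Apply it also at $(0,u)$ and $(x,0)$, dividing by $u$ and $x$ and letting them tend to zero. For $j=0,1$, this gives

$$\|v_j-B_0\|\le c_u,\qquad \|\lambda_jv_j-Av_j\|\le c_x\|v_j\|.$$

Hence $(\lambda_j+Kv_j)v_j\in\mathcal F_0(v_j)$. Since $\mathcal F_0(sz)=s\mathcal F_0(z)$ for all real $s$, Lemma A.1 yields $|\lambda_j+Kv_j|<1$. In particular, $K\ne0$.

For any $z$, the residuals $r=\pm c_u|Kz|K^\top/\|K\|$ are admissible in $\mathcal F_0(z)$. One of them gives $|Kz^+|\ge c_u\|K\||Kz|$. So Lemma A.1 also forces $c_u\|K\|<1$. Altogether,

$$\lambda_0-1<2+|K(v_0-v_1)|\le2+2c_u\|K\|<4.$$

Thus $a'(0)\Delta t<\ln5$. ∎
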